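# The Learning Power of Belief Revision from Unordered and Compound Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Spohn's revision rule puts the most plausible refuted world at a fixed rank $\alpha$. Kelly showed that with $\alpha=2$ it can identify all eventually constant Boolean sequences from ordered data, and asked what happens when outcomes arrive in any order. We determine the least $\alpha$ for which the rule can identify every countable set of outcome streams from several kinds of true evidence.

For arbitrary order the answer is 3, and for disjoint batches of at most $k$ outcomes it is $k+2$. If unordered, possibly repeated Boolean data may be accompanied by true instances of any one connective that depends on at least two arguments, no finite $\alpha$ suffices. Yet 3 suffices for reports of any logical form, provided that each outcome is eventually entailed by a report and there is a known bound on how far ahead reports look. This is optimal once they may look two outcomes ahead. The Darwiche–Pearl ratchet needs exactly $k+1$ for batches and exactly 2 in the other settings. The lower bounds hold for all ordinal-valued initial rankings.

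## 1 Introduction

A learner seldom controls the form of her evidence. Results come back late, several are announced together, and some reports say only that one of two things happened. If all the reports are true and every outcome is eventually disclosed, none of this troubles a learner who discards refuted possibilities. A belief reviser who merely demotes them is in a more delicate position, since a demoted possibility can return.

Kelly [9, 10] called the resulting failure *inductive amnesia*. He studied two methods whose demotions are governed by a *boost* parameter $\alpha$: Spohn's [11] analogue $*_{J,\alpha}$ of Jeffrey conditioning, and the ratchet $*_{R,\alpha}$ of Darwiche and Pearl [4]. When outcomes arrive singly and in order, neither can identify the eventually constant Boolean sequences with $\alpha=1$, and both can with $\alpha=2$. Moreover, $*_{R,2}$ is *complete*: it can solve every solvable identification problem. Kelly closed by asking, among other things, about outcomes that arrive in any order.

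Later work allows arbitrary orders and general observable propositions, but concerns other methods. Baltag, Gierasimczuk and Smets [2] proved that conditioning and lexicographic revision are universal when non-well-founded priors are allowed, and that minimal revision is not. Baccini, Christoff, Gierasimczuk and Verbrugge [1] found classes of problems on which minimal revision succeeds. These results leave open what a finite boost can achieve.

This paper answers Kelly's question and locates the limits of his positive result. The table gives the least boost for which each method is complete. The paradigms are defined in Section 3.

| Evidence | $*_{J,\alpha}$ | $*_{R,\alpha}$ |
|---|---|---|
| Single outcomes, in any order | $3$ | $2$ |
| Disjoint batches of at most $k$ outcomes, in any order | $k+2$ | $k+1$ |
| Boolean outcomes in any order, with repetitions and instances of one connective depending on at least two arguments | $\omega$ | $2$ |
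| Arbitrary reports within a known horizon, at least two outcomes ahead | $3$ | $2$ |
| Arbitrary reports about the past and the next outcome | $2$ | $2$ |

Thus a single early datum defeats $*_{J,2}$, each further unit of boost buys exactly one more outcome per batch, and a single connective defeats every finite boost. The last row contains the ordered paradigm, so the completeness of $*_{J,2}$ there, also left open in [9], is a by-product.

We first recall the two methods and define the paradigms. We then record what success on ordered data forces on an initial ranking. The negative results follow, and finally the matching constructions.

## 2 Iterated Belief Revision

Fix a finite or countable set $\Omega$ of outcomes containing 0 and 1. A *world* is an outcome stream in $U=\Omega^\omega$. A *proposition* is a subset $E$ of $U$, with complement $\neg E$.

A *ranking* is a map $r$ from a nonempty set of worlds to ordinals. Its *belief state* $B(r)$ is the set of worlds of least rank. Write $r(E)$ for the least rank in $E\cap\operatorname{dom}(r)$, and $r(w|E)=-r(E)+r(w)$ for the height of $w$ above that rank. Following [9], for $E$ meeting $\operatorname{dom}(r)$ and $w\in\operatorname{dom}(r)$, put

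$$(r*_{J,\alpha}E)(w)=\begin{cases}r(w|E)&\text{if }w\in E,\\ r(w|\neg E)+\alpha&\text{otherwise,}\end{cases}$$

$$(r*_{R,\alpha}E)(w)=\begin{cases}r(w|E)&\text{if }w\in E,\\ r(w)+\alpha&\text{otherwise.}\end{cases}$$

Unless stated otherwise, $\alpha$ is a positive integer. We say that $E$ *refutes* the worlds outside it. The following facts are immediate for both methods.

**(F1)** Worlds on the same side of $E$ keep their relative order. Hence, if $w\ne e$ has rank at most that of $e$ at some stage, and both satisfy all later inputs, the belief state is never again $\{e\}$.

**(F2)** A world in $E$ never rises, and it keeps its rank if $E$ contains a world of rank 0. A refuted world receives rank at least $\alpha$. If its rank was finite, that rank changes by $\alpha-r(\neg E)$ under $*_{J,\alpha}$ and by $\alpha$ under $*_{R,\alpha}$.

**(F3)** Finite ranks stay finite. If $E$ contains a world of finite rank, then worlds in $E$ of infinite rank retain infinite rank.

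## 3 Three Learning Paradigms

A *datum* is a proposition $[n,b]=\{w:w(n)=b\}$. Write $e|n$ for the first $n$ outcomes of $e$, and $[\tau]$ for the set of worlds extending the string $\tau$.

A *presentation* of $e$ is a sequence $E_0,E_1,\dots$ of propositions true of $e$, called *reports*, such that for each position $n$ some report entails $[n,e(n)]$. Such a report *settles* $n$. The *ordered* presentation is $E_n=[n,e(n)]$. We consider three classes of presentations, each containing the ordered ones.

1. **$k$-batches.** The positions are partitioned into cells of size at most $k$, in a way unknown to the agent. Each report states the outcomes on one cell, and each cell is reported at least once. For $k=1$, this means that the data arrive in any order, with repetitions allowed.

2. **The connective $\varphi$.** Here $\Omega=\{0,1\}$, and $\varphi:\{0,1\}^q\to\{0,1\}$ is fixed. Every true datum is reported at least once. All other reports are true *instances* $\{w:\varphi(w(p_1),\dots,w(p_q))=1\}$, where $p_1,\dots,p_q$ are distinct positions.

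3. **The horizon $h$.** Here $h:\omega\to\omega$ is a fixed nondecreasing function with $h(n)>n$. The *frontier* $a_t$ is the least position settled by none of $E_0,\dots,E_{t-1}$. The report $E_t$ may be any true proposition that depends only on positions below $h(a_t)$.

An agent $(r,*)$ *identifies* $P\subseteq U$ in a paradigm if, on every admissible presentation of every $e\in P$, its belief state is $\{e\}$ from some stage on. The method $*$ *can identify* $P$ if some $r$ achieves this. The ranking may depend on $P$ and on the paradigm, and its domain may contain worlds outside $P$.

Only countable sets are identifiable, since there are countably many finite sequences of ordered data. Conversely, with $\alpha=\omega$ either method identifies any countable set from all presentations. Rank the set by an enumeration. Then refuted worlds retain infinite rank, and the finitely many predecessors of the truth are eventually refuted (compare [9, Proposition 5]). Accordingly, a method is *complete* in a paradigm if it can identify every countable set in that paradigm.

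## 4 Learning Tail Reversals

A Boolean stream $e$ *reverses* at $n$ if $e(n)\neq e(n-1)$, where $e(-1)=0$. Let $G^n$ be the set of streams with at most $n$ reversals, let $G^\omega=\bigcup_nG^n$, and let $z=0^\omega$. These are Kelly's tail reversal problems.

Our lower bounds use the familiar device of waiting for a learner to converge and then changing the future [8, 3]. Two lemmas make it applicable to arbitrary ordinal rankings. Both hold for either method.

**Lemma 1.** *If $(r,*)$ identifies $e$ from ordered data, then for all large $N$, $e$ is the unique $r$-minimal world in $[e|N]$.*

*Proof.* The first $N$ data preserve the order on $[e|N]$, by (F1). For large $N$ they leave $e$ alone at the bottom. ∎

Suppose the agent identifies $P$ from ordered data. Let $e_0,\dots,e_K\in P$, where each $e_{j+1}$ is obtained by changing $e_j$ sufficiently far out. Call such a sequence a *ladder*. By Lemma 1 and (F1), every state $s$ reached by reports true of all the $e_j$ satisfies

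$$s(e_K)\ge s(e_0)+K.$$

**Lemma 2.** *Suppose $G^1\subseteq P\subseteq\{0,1\}^\omega$ and $(r,*)$ identifies $P$ from ordered data. There is a string $\tau=0^i1^j$, with $i,j\geq1$, after whose ordered presentation the belief state is $\{\tau1^\omega\}$ and every member of $P\cap[\tau]$ has finite rank.*

*Proof.* Present 0s until the belief state is $\{z\}$, and then 1s until it is $\{0^i1^\omega\}$. Both worlds now have finite rank forever, and every later Boolean datum is true of one of them. By (F3), a member of $P\cap[\tau]$ with infinite rank would retain infinite rank on its own data. It would therefore not be identified. ∎

Kelly proved that neither method can identify $G^\omega$ from ordered data when $\alpha=1$. Here is a short argument. Present $0^m$ so that $z$ has rank 0, and then present 1s. Suppose $u_n=0^m1^{n-m}0^\omega$ has rank 0 at stage $n$, as it does for $n=m$. The datum $[n,1]$ sends it to rank 1. By (F1), $u_{n+1}$ must then have rank 0. So the agent never converges to $0^m1^\omega$. This excludes $\alpha=1$ in every row of the table.

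## 5 Negative Results

Spohn's rule gives a reduced boost when it hears what it already believes. An adversary can exploit this by delivering an outcome early, at a time when it is unsurprising.

**Proposition 1.** *The method $*_{J,\alpha}$ with $\alpha\le k+1$, and the method $*_{R,\alpha}$ with $\alpha\le k$, cannot identify $G^{2k+2}$ from $k$-batches. This holds even if one batch arrives early and every other outcome arrives once, singly and in order.*

*Proof.* Suppose the agent succeeds. Present the string $\tau$ of Lemma 2, and call the resulting state $s$. Starting from $e_0=\tau0^\omega\in G^2$, form a ladder by changing the outcomes at positions $n_1<\dots<n_k$ to 1, one at a time. Then $e_k\in G^{2k+2}$, the rank $s(e_0)$ is finite, and $s(e_k)\ge s(e_0)+k$.

Report $E=\bigcap_j[n_j,1]$. This is true of $\tau1^\omega$, the only world of rank 0, so $s(\neg E)\ge1$. By (F2), $e_k$ keeps its rank and $e_0$ rises by at most $k$. Now present the remaining outcomes of $e_k$ in order. They are all true of $e_0$, so the agent fails by (F1). ∎

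The next result shows that compound reports can cancel the boost altogether.

**Proposition 2.** *Let $\Omega=\{0,1\}$, and let $\varphi$ depend on at least two of its arguments. For no finite $\alpha$ can $*_{J,\alpha}$ identify $G^\omega$ in the paradigm of the connective $\varphi$.*

*Proof.* Let $T=\varphi^{-1}(1)\subseteq\{0,1\}^q$, and write $a^{(i)}$ for the tuple $a$ with its $i$th entry flipped. There are two cases.

* **Case A.** There are $i$ and $a,b\in T$ with $a^{(i)}\notin T$ and $b_i\ne a_i$. Fix such $i,a,b$.
* **Case B.** There are none. Then every coordinate on which $\varphi$ depends is constant on $T$. Fix two such coordinates $i\neq j$ and any $a\in T$. Let $b=a^{(j)}$.

In either case put $c=a_i$ and $\bar c=1-c$. Suppose that some agent succeeds.

*Preparation.* Take $\tau$ from Lemma 2, and let

$$f=\tau\,0^q0^q1^q1^q\,c^\omega,\qquad w=\tau\,0^q1^q0^q1^q\,\bar c^{\,\omega}.$$

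Among the $4q$ positions following $\tau$, choose distinct positions $p_l$, for $l\ne i$, with $f(p_l)=a_l$ and $w(p_l)=b_l$.

Present $f|N$ in order, with $N\ge|\tau|+4q$ so large that $f$ has rank 0. Then repeat each datum $[p_l,a_l]$. Call the resulting state $s$. By Lemma 2 and (F3), $s(w)$ is finite.

As long as the reports remain true of $f$, that world stays at rank 0. So (F2) gives the following invariant.

> (†) Every world refuted since the presentation of $f|N$ ended has rank at least $\alpha$.

Choose an integer $K>s(w)$. Starting from $(f|N)\,\bar c^{\,\omega}$, form a ladder by changing the outcomes at $K$ positions beyond $N$ to $c$. Let $X$ be the set of these positions and $e$ the last member of the ladder. Then $s(e)\ge K>s(w)$. The only unreported positions at which $e$ and $w$ differ are those in $X$.

It suffices to deliver each datum $[n,c]$, for $n\in X$, by a sequence of reports that are true of both $f$ and $e$ and cause no net rise in the rank of $w$. Indeed, $e$ then keeps its rank, and presenting its remaining outcomes in order contradicts success, by (F1).

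Fix $n\in X$, put $p_i=n$, and let $E$ be the instance of $\varphi$ at $p_1,\dots,p_q$. Both $f$ and $e$ display the tuple $a$ at these positions, so both satisfy $E$.

*Delivery in Case A.* Report $E$. The world $w$ displays $b\in T$, so it keeps its rank. Any world $u$ with $u(n)\neq c$ either violates one of the repeated data $[p_l,a_l]$, or displays $a^{(i)}$ and violates $E$. By (†), $\neg[n,c]$ now has rank at least $\alpha$. Report $[n,c]$. By (F2), $w$ does not rise.

*Delivery in Case B.* Here $E$ entails both $[n,c]$ and $[p_j,a_j]$. The set $H=\neg[p_j,a_j]$ contains $w$, so its rank is finite. By (†), that rank is at least $\alpha$.

Report $E$. This shifts all finite ranks in $\neg E$ by the same integer $\beta$, and leaves infinite ranks infinite. Since $H\subseteq\neg E$, the rank of $H$ becomes at least $\alpha+\beta$. Now repeat $[p_j,a_j]$. By (F2), this changes the rank of $w$ by an amount at most $-\beta$, so its net change is nonpositive. Finally, $\neg[n,c]\subseteq\neg E$ has rank at least $\alpha$ by (†). Hence reporting $[n,c]$ does not raise $w$. ∎

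One might try to repair Spohn's rule by leaving the ranking unchanged whenever $r(\neg E)\ge\alpha$, so that refuted worlds never descend. The preparation and Case A apply unchanged to this variant. It therefore also fails for disjunction, implication, equivalence, and every other nonconstant connective that is not a conjunction of literals.

Failure does not require unordered data. Call a report *redundant* if it depends on finitely many positions and is entailed by the data already received.

**Proposition 3.** *For finite $\alpha$, the method $*_{J,\alpha}$ cannot identify $G^\alpha$ from ordered data into which one redundant report may be inserted.*

*Proof.* Suppose the agent succeeds. Present $0^{m+1}$, with $m$ so large that the resulting state $s$ has $B(s)=\{z\}$. Starting from $0^{m+1}1^\omega$, which has positive rank, form a ladder by $\alpha-1$ further tail reversals. Its last member $e\in G^\alpha$ has $s(e)\ge\alpha$.

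Let $w$ be $e$ with outcome $m$ changed to 1. Then $w\in G^\alpha$. By Lemma 1, $w$ is $r$-minimal in $[w|N]$ for some $N>m$. Each datum so far has treated all members of this set alike, so $w$ is also $s$-minimal in it.

Report $\neg[w|N]$, which follows from $[m,0]$. This sends $w$ to rank exactly $\alpha$ and leaves the rank of $e$ unchanged. The remaining data of $e$ are true of $w$, so (F1) applies. ∎

That report may look very far ahead. For $\alpha=2$, looking two outcomes ahead is enough. Let $Q$ be the countable set of Boolean streams $x$ with $x(n+2)=x(n)$ for all large $n$.

**Proposition 4.** *If $h(n)\ge n+2$ for all $n$, then $*_{J,2}$ cannot identify $Q$ within the horizon $h$. This holds even for ordered data with one redundant report.*

*Proof.* Suppose $(r,*_{J,2})$ succeeds. Call $0^\omega,1^\omega,(01)^\omega,(10)^\omega$ the *periodic* streams. Choose $N\ge2$ such that, on the ordered data of each, the agent has converged by stage $N$.

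Fix $x\in Q$. For $n\ge N$, let $f_n$ be the periodic stream with

$$f_n(n-1)=x(n-1),\qquad f_n(n)\ne x(n).$$

Let $u_n\in Q$ agree with $f_n$ below $n$ and with $x$ from $n$ on. We first prove:

> (‡) If some $w\in Q\setminus\{u_n\}$ agrees with $x$ from $n$ on and is $r$-minimal in $[w|(n+2)]$, then $u_n$ is $r$-minimal in $[u_n|(n+1)]$.

Present $u_n|n=f_n|n$, reaching a state $s$ with $B(s)=\{f_n\}$. Since $w$ differs from $u_n$ below $n$, the report $\neg[w|(n+2)]$ is redundant. It also lies within the horizon. As in Proposition 3, it sends $w$ to rank 2 and leaves the rank of $u_n$ unchanged.

Success on the remaining data of $u_n$ therefore requires $s(u_n)\le1$. But $[u_n|(n+1)]$ excludes $f_n$, so it has $s$-rank at least 1. Thus $u_n$ is minimal in that set under $s$, and hence under $r$. This proves (‡).

For all large $n$, the hypothesis of (‡) holds with $w=x$. Minimality comes from Lemma 1. Also $x\neq u_n$, because the data $x|n$ produce the belief state $\{x\}$, whereas $u_n|n$ produces $\{f_n\}\ne\{x\}$.

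If the conclusion of (‡) holds at $n+1$, its hypothesis holds at $n$ with $w=u_{n+1}$. Indeed, $u_{n+1}$ agrees with $x$ from $n$ on, and

$$u_{n+1}(n-2)=x(n)\ne f_n(n)=u_n(n-2).$$

By downward induction, $u_N$ is $r$-minimal in $[u_N|(N+1)]$.

If $x$ extends $0^N1$, then $f_N=z$ and $u_N=x$. So all members of $Q\cap[0^N1]$ have the same initial rank. This contradicts Lemma 1. ∎

## 6 Positive Results

The constructions use only finite ranks. Fix a presentation of $e$, and let $r_t$ be the state just before $E_t$, with $r_0=r$. Revision by $E_t$ subtracts $r_t(E_t)$ from every rank and adds a common *charge* to the refuted worlds. The charge is $\alpha+r_t(E_t)-r_t(\neg E_t)$ for Spohn's rule and $\alpha+r_t(E_t)$ for the ratchet. Hence

$$r_t(w)=r(w)+\lambda_t(w)-c_t,\qquad c_t=\sum_{j<t}r_j(E_j),\tag{1}$$

where $\lambda_t(w)$ is the total charge on $w$ so far. In particular, $\lambda_t(e)=0$.

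The first result matches Proposition 3.

**Proposition 5.** *For finite $\alpha$, the method $*_{J,\alpha}$ can identify $G^{\alpha-1}$ from all presentations.*

*Proof.* Rank $G^{\alpha-1}$ by the number of reversals. The true world $e$ always has rank below $\alpha$. So each refutation puts the refuted world above $e$, and by (F1) it stays above $e$. Once an initial segment containing all reversals of $e$ is settled, every other unrefuted world has more reversals than $e$. ∎

The next result matches Proposition 1. The use of Hamming distance is due to Kelly [9, 10], and the assertions about the ratchet are straightforward extensions of his completeness result.

**Proposition 6.**

1. *For $k$-batches, $*_{J,\alpha}$ is complete if $\alpha\ge k+2$, and $*_{R,\alpha}$ is complete if $\alpha\ge k+1$.*
2. *If $\alpha\geq2$, then $*_{R,\alpha}$ is complete for the class of all presentations in which every true datum occurs as a report.*

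*Proof.* Let $P$ be nonempty and countable, and let $D$ consist of all worlds differing finitely from members of $P$. Choose representatives $p_0,p_1,\dots$ of the distinct finite-difference classes in $D$. For $w$ in the class of $p_i$, put

$$r(w)=i+|\{n:w(n)\ne p_i(n)\}|.$$

Changing one outcome changes $r$ by at most 1.

Each $e\in D$ is the unique minimum in some $[e|N]$. To see this, take $N$ beyond all differences between $e$ and its representative. Enlarge $N$ until every other $p_i$ with $i\le r(e)$ differs from $e$ at more than $r(e)$ positions below $N$.

Let $X_t$ be the set of positions reported before stage $t$, in batches for part 1 and as data for part 2. Let $\delta_t(w)$ count the positions in $X_t$ where $w$ differs from $e$. We claim that

$$\lambda_t(w)\ge\delta_t(w),\quad\text{with strict inequality if }\delta_t(w)>0.\tag{2}$$

In part 2 every charge is at least 2, so $\lambda_t(w)\geq2\delta_t(w)$.

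In part 1, define the *weight* of a cell to be the sum of the charges made by its reports. Then $\lambda_t(w)$ is the total weight of the reported cells on which $w$ is wrong. There are at least $\delta_t(w)/k$ such cells, so it suffices to show that each reported cell has weight at least $k+1$.

For the ratchet this is immediate. For Spohn's rule, consider the state just after a cell is reported. Take a world of rank 0 and change one of its outcomes in that cell. The new world is refuted, so its rank is at least $\alpha$. By (1), its rank is at most one more than the cell's weight. The weight is therefore at least $\alpha-1\ge k+1$, and it is unchanged until the cell is reported again. This proves (2).

Now suppose $X_t\supseteq[0,N)$, and let $w\in D\setminus\{e\}$. If $\delta_t(w)=0$, then $r(w)>r(e)$. Otherwise, correcting $w$ on $X_t$ shows that $r(e)\le r(w)+\delta_t(w)$. In both cases, (1) and (2) give $r_t(w)>r_t(e)$. ∎

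A connective depending on at most one argument yields only data and tautologies as true instances. Propositions 1, 2 and 6 therefore classify all Boolean connectives: the least complete boost for Spohn's rule is 3 for these and $\omega$ for all others.

It remains to show that a known horizon restores completeness, whatever the logical form of the reports.

**Proposition 7.** *Within any fixed horizon $h$, the method $*_{J,\alpha}$ is complete for $\alpha\ge3$, and $*_{R,\alpha}$ is complete for $\alpha\ge2$. If $h(n)=n+1$ for all $n$, then $*_{J,2}$ is complete as well.*

An arbitrary report can pull any false past down to rank $\alpha$. We therefore want a ranking in which the cost of a future hardly depends on the past. We obtain one by counting changes of hypothesis, as one counts switches among experts in online prediction [7]. Each change will also excuse all outcomes up to the horizon.

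Enumerate the nonempty countable set $P$ as $p_0,p_1,\dots$, allowing repetitions. Again let $D$ be its closure under finite changes. The *patch* at $a$ is the interval $[a,h(a))$. An interval is *$S$-free* if it meets no patch at a member of $S$.

A finite set $S$ *covers* $w$ on an interval $I$ if, on each nonempty $S$-free interval $L\subseteq I$, the world $w$ agrees with some $p_i$ with $i\le\min L$. For $w\in D$, let

$$r(w),\qquad \nu_{<b}(w),\qquad \nu_{\ge b}(w)$$

be the least sizes of covers of $w$ on $[0,\infty)$, $[0,b)$ and $[b,\infty)$, respectively. These numbers are finite: if $w$ agrees with $p_i$ from $N\geq i$ on, then $S=[0,N)$ is a cover. Also $r(p_0)=0$.

**Lemma 3.** *Let $\theta=0$ if $h(n)=n+1$ for all $n$, and $\theta=1$ otherwise. For $u,v,w\in D$:*

1. *$r([w|b])=\nu_{<b}(w)$.*
2. *$\nu_{<b}(w)+\nu_{\ge b}(w)\le r(w)+\theta$.*
3. *If $u$ agrees with $v$ below $a$ and with $w$ from $h(a)$ on, then $r(u)\le\nu_{<a}(v)+1+\nu_{\ge h(a)}(w)$.*
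4. *Changing outcomes inside one patch changes $r$ by at most 1.*
5. *For some $N$, $w$ is the unique $r$-minimal world in $[w|N]$.*

*Proof.* 1. A cover of any extension of $w|b$ covers $w$ on $[0,b)$. Conversely, take a least cover $S\subseteq[0,b)$ of $w$ on $[0,b)$. If $b=0$ or $b-1$ lies in one of its patches, continue $w|b$ by the outcomes of $p_0$. Otherwise, continue it by a $p_i$ witnessing the cover on the maximal $S$-free subinterval of $[0,b)$ ending at $b-1$. In either case $S$ covers the resulting world everywhere.

2. Let $S$ be a least cover of $w$, and put $S_1=S\cap[0,b)$. Then $S_1$ covers $w$ on $[0,b)$. Since $h$ is nondecreasing, $S\setminus S_1$ together with the largest member of $S_1$, if any, covers $w$ on $[b,\infty)$. When all patches are singletons, that extra member is unnecessary.

3. Take the union of the two covers and $\{a\}$.

4. Add the starting point of the patch to a least cover.

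5. Otherwise there are $u_j\in D\setminus\{w\}$, with $u_j|j=w|j$, having covers $S_j$ of size at most $r(w)$. Pass to a subsequence along which the characteristic functions of the $S_j$ converge pointwise to that of a set $S$. Then $|S|\le r(w)$.

If $L$ is a nonempty finite $S$-free interval, then for large $j$ it is $S_j$-free and $u_j$ agrees with $w$ on it. So $w$ agrees on $L$ with some $p_i$ with $i\le\min L$. The same holds for infinite $L$, by the pigeonhole principle applied to its initial segments. Thus $S$ covers $w$.

Consequently $|S|=r(w)$, and $S_j=S$ for large $j$. Choose $d$ beyond all patches of $S$. For large $j$, the world $u_j$ agrees with $w$ below $d$ and with one of $p_0,\dots,p_d$ from $d$ on. But finitely many worlds distinct from $w$ cannot agree with $w$ on arbitrarily long initial segments. ∎

*Proof of Proposition 7.* Use the ranking just defined. Fix a presentation of $e\in P$ within the horizon, and put $b_t=h(a_t)$. The frontiers $a_t$ are nondecreasing and tend to infinity. Choose $N$ for $e$ as in Lemma 3(5). We show that $B(r_t)=\{e\}$ whenever $a_t\ge N$.

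*Spohn's rule.* By hypothesis, $\alpha\geq2+\theta$. Let

$$V_t=D\cap E_0\cap\dots\cap E_{t-1},\qquad m_t=r(V_t).$$

The reports $E_0,\dots,E_t$ depend only on positions below $b_t$. Hence $r_{t+1}(w)-r(w)$ depends only on $w|b_t$, and

$$D\cap[e|b_t]\subseteq V_{t+1}\subseteq V_t\subseteq[e|a_t].\tag{3}$$

Suppose $E_s$ refutes $w\in D$. By Lemma 3(1), some $u\in D\cap[w|b_s]$ has $r(u)=\nu_{<b_s}(w)$. The report also refutes $u$, so $r_{s+1}(u)\geq\alpha$. By Lemma 3(2),

$$r_{s+1}(w)=r_{s+1}(u)+r(w)-r(u)\ge2+\nu_{\ge b_s}(w).$$

Let $w^s$ agree with $e$ below $b_s$ and with $w$ from $b_s$ on. By (3) and Lemma 3(1), $\nu_{<a_s}(e)\le m_{s+1}$. So Lemma 3(3) gives $r(w^s)\le m_{s+1}+1+\nu_{\ge b_s}(w)$. Combining these estimates,

$$r_{s+1}(w)\ge r(w^s)+1-m_{s+1}.\tag{4}$$

If $E_s$ is the last report before stage $t$ to refute $w$, then also

$$w^s\in[e|a_t].\tag{5}$$

Indeed, any position in $[b_s,a_t)$ is settled by some $E_j$ with $s<j<t$, and $w$ satisfies that report.

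We now prove by induction that $c_t=m_t$. Both are 0 when $t=0$. Assume equality at all stages up to $t$. If $w$ was last refuted before stage $t$ by $E_s$, then (4) gives

$$r_t(w)=r_{s+1}(w)-(c_t-c_{s+1})\ge r(w^s)+1-c_t.\tag{6}$$

By (5) and (3), correcting $w^s$ to agree with $e$ on the patch $[a_t,b_t)$ produces a member of $V_{t+1}$. Lemma 3(4) yields $m_{t+1}\le r(w^s)+1$. So every previously refuted world has $r_t$-rank at least $m_{t+1}-c_t$.

The other worlds in $D\cap E_t$ form $V_{t+1}$, whose $r_t$-rank is exactly $m_{t+1}-c_t$. Hence $r_t(E_t)=m_{t+1}-c_t$, and so $c_{t+1}=m_{t+1}$. This completes the induction and establishes (6) at every stage.

Finally, let $a_t\ge N$. Every unrefuted $w\neq e$ lies in $[e|N]$, and so ranks above $e$. For refuted $w$, (5) and (6) give

$$r_t(w)\ge r(e)+1-c_t>r_t(e).$$

*The ratchet.* Let $a_t\ge N$, and suppose $w\in D\setminus\{e\}$ has been refuted $q$ times before stage $t$. Then $\lambda_t(w)\ge2q$. If $q=0$, then $w\in[e|N]$, so it ranks above $e$.

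Suppose $q>0$. Each position $n<a_t$ with $w(n)\neq e(n)$ was first settled by some $E_s$ with $s<t$. That report refutes $w$, and $n\in[a_s,b_s)$. Thus correcting $w$ on at most $q$ patches puts it in $[e|N]$. By Lemma 3(4),

$$r(e)\le r(w)+q<r(w)+\lambda_t(w),$$

and (1) finishes the proof. ∎

## 7 Discussion

On ordered data, Kelly found an infinite gain in learning power between boosts 1 and 2. The results above show how much of that gain depends on the presentation. For Spohn's rule, arbitrary order moves the threshold to 3. So do arbitrary reports within a known horizon of at least two outcomes. With unrestricted presentations there is no finite threshold: by Propositions 3 and 5, $*_{J,\alpha}$ can identify $G^n$ exactly when $n<\alpha$.

The results also separate two methods that look alike on ordered data. Spohn's rule prescribes how firmly a report is to be believed, whereas the ratchet adds firmness each time the report is heard. Rules of the second kind have been criticized for counting the same evidence repeatedly, as in Garber's objection [6] to Field's version [5] of Jeffrey conditioning. Proposition 2 and the remark after it exhibit a cost of Spohn's alternative. A datum can become firmly believed through reports that do nothing to demote a particular rival of the truth. When the datum itself arrives, the rule finds no work left to do. The ratchet demotes the rival anyway.

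Two questions are not settled here. Proposition 1 gives the exact boost for batches, but we have not shown that $G^{2k+2}$ is the first tail reversal problem at which failure occurs. And Proposition 4 uses a compound report, so it leaves open whether $*_{J,2}$ is complete for single outcomes reordered within a known horizon.
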